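# The Sharp Rate of Approximation by Lipschitz Cut-Generating Functions for Almost Every Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut-generating functions (CGFs) need not produce every cut of a disjunctive set $\{x\in\mathbb R^n_+: Ax\in B\}$. We ask how close they come when their Lipschitz constant is at most $\rho$, the truncation radius of the support functions studied by Kılınç-Karzan and Yang. Let $n\ge m\ge 3$, and let $B\subset\mathbb R^m$ be any closed set that omits the origin. We prove that, for almost every $A$ making the disjunctive set nonempty, all normalized valid inequalities are generated with coefficient error $O(\rho^{-2/(m-2)})$. This rate is best possible. For any prescribed faster rate, there is a compact $B$ on which some cut fails to achieve it, for almost every $A$ whose cone meets $B$ without containing it. If $B$ lies in finitely many affine subspaces of dimension $q\ge3$, the sharp exponent is $2/(q-2)$. This covers bounded mixed-integer sets with $q$ continuous coordinates. For general closed sets, no rate holds for all matrices, and none holds for almost all matrices when $n<m$.

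## 1 Introduction

Let $A$ be a real $m\times n$ matrix with columns $A_1,\dots,A_n$, and let $B\subset\mathbb R^m$ be a nonempty closed set with $0\notin B$. Our subject is the disjunctive set
$$S(A,\mathbb R^n_+,B):=\{x\in\mathbb R^n_+ : Ax\in B\}.$$
Every sublinear function $\sigma:\mathbb R^m\to\mathbb R$ gives the valid inequality $\sum_i\sigma(A_i)x_i\ge\inf_{b\in B}\sigma(b)$. When the right-hand side is at least one, $\sigma$ is a *cut-generating function* (CGF), and the inequality cuts off the origin.

This construction goes back to Gomory and Johnson [13] and to the intersection cuts of Balas [1]. Its ability to produce all cuts was studied for lattices by Zambelli [17], and for lattice points in rational polyhedra by Dey and Wolsey [10]. Conforti et al. [8] developed the theory for arbitrary closed sets. They showed that CGFs produce all cuts when $\operatorname{cone}(A)=\mathbb R^m$, but not in general. Cornuéjols, Wolsey and Yıldız [9] weakened the hypothesis to $B\subseteq\operatorname{cone}(A)$.

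Kılınç-Karzan and Steffy [14] recovered the last result using the support functions of the sets
$$D_{\mu,\rho}:=\{\lambda\in\mathbb R^m: A^\top\lambda\le\mu,\ \|\lambda\|_\infty\le\rho\}.$$
Kılınç-Karzan and Yang [15] showed that these functions are sufficient whenever CGFs are. They gave sufficient conditions and necessary conditions for some finite $\rho$ to generate a given cut. Their examples show that the outcome can depend on how quickly $B\setminus\operatorname{cone}(A)$ approaches $\operatorname{cone}(A)$.

The radius $\rho$ has a direct meaning. It bounds the Lipschitz constant of the generating function, and hence the sensitivity of a cut coefficient to an error in its column. Equivalently, the $B$-free set behind the cut must contain the $\ell_1$-ball of radius $1/\rho$ about the origin. This suggests two questions.

(i) How closely can all valid inequalities be approximated with radius $\rho$, if nothing more is assumed about $B$?

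(ii) Which parameter of the problem determines the best rate?

For a fixed matrix with $\operatorname{cone}(A)\ne\mathbb R^m$, a suitable $B$ defeats any proposed rate (Proposition 4.4). We show that the picture changes once a null set of matrices, depending on $B$, is discarded.

Suppose that $3\le q\le m\le n$ and that $B$ lies in finitely many affine subspaces of dimension at most $q$. The choice $q=m$ imposes no restriction. Theorem 3.3 states that, for almost every $A$ with a nonempty disjunctive set, the radius
$$\rho=O\big(\varepsilon^{-(q-2)/2}\big)$$
generates every normalized valid inequality after its coefficients are increased by $\varepsilon$. The constant depends on $A$ and $B$ but not on the inequality. The exponent is independent of the number of columns, and $B$ may be unbounded. For $q=m$ and a random matrix with a density, a single constant works with any prescribed probability below one for each $B$ at distance at least one from the origin (Corollary 3.6).

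Theorem 4.2 shows that the error bound $\rho^{-2/(q-2)}$ cannot be replaced by any function of smaller order. Given such a function, we construct a compact $q$-dimensional counterexample. For almost every $A$ with $\emptyset\ne B\cap\operatorname{cone}(A)\ne B$, a single cut violates the smaller bound along a sequence of radii.

To our knowledge, no rate was previously available for general closed sets. The closest work outside [8, 9, 14, 15] concerns exact penalties, since generation with radius $\rho$ is a penalty inequality (Lemma 2.2). Exactness of a penalty is equivalent to calmness [6]. Asymptotic and finite exactness are known for several structured mixed-integer problems [2, 3, 12]. For a fixed objective, Clarke [7] used the differentiability of monotone value functions to obtain calmness for almost every right-hand side.

We borrow Clarke's use of monotonicity. His exceptional set depends on the objective, however, and we must treat uncountably many inequalities together. The difficulty is real: a nested family of planar convex bodies can have infinite length in the Hausdorff metric [4]. We therefore construct one monotone function, an integrated envelope in the style of Moreau [16], that controls a power of the violation of every inequality. The power comes from a cap-volume estimate of the kind used in polyhedral approximation [5, 11]. Our lower bound repeats the mechanism of [15, Example 4.3] at random locations and at infinitely many scales.

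Section 2 fixes notation and defines the loss at a given radius. Section 3 proves the upper bound and its corollaries. Section 4 proves the lower bound and shows that the restrictions on the matrix are needed.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\operatorname{dist}$ for Euclidean distance, and $\mathbf 1$ for the all-ones vector. The convex cone generated by the columns of $A$ is $\operatorname{cone}(A)$. The support function of a set $D$ is $\sigma_D$. "Almost every" refers to Lebesgue measure unless another measure is named.

Throughout, $B$ is closed and nonempty, and $0\notin B$. We abbreviate $S(A,\mathbb R^n_+,B)$ to $S$.

### 2.1 Valid Linear Inequalities

The pair $(\mu;\mu_0)$ denotes the inequality $\mu^\top x\ge\mu_0$. It is *valid* if it holds on $S$, so every inequality is valid when $S=\emptyset$. It is *normalized* if $\|\mu\|_\infty\le1$ and $|\mu_0|\le1$. A *cut* is a valid inequality $(c;1)$. We put $\vartheta(\mu):=\inf_{x\in S}\mu^\top x$.

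**Lemma 2.1.** *Suppose $S\neq\emptyset$ and $(\mu;\mu_0)$ is valid. For every $x\ge0$ there is $x'\ge0$, with at most $m$ nonzero entries, such that $Ax'=Ax$ and $\mu^\top x'\le\mu^\top x$.*

*Proof.* If $d\ge0$ and $Ad=0$, then $S+\mathbb R_+d\subseteq S$, so $\mu^\top d\ge0$. Thus the linear program $\min\{\mu^\top x':Ax'=Ax,\ x'\ge0\}$ is bounded. Take a basic optimal solution. ∎

### 2.2 Truncated Support Functions and the Loss

The next lemma is standard linear programming duality; compare [15, Propositions 3.4 and 4.1].

**Lemma 2.2.** *For $\rho>0$ and any $(\mu;\mu_0)$, the following are equivalent.*

(i) *There is a sublinear $\sigma:\mathbb R^m\to\mathbb R$ with $\sigma\le\rho\|\cdot\|_1$, $\sigma(A_i)\le\mu_i$ for all $i$, and $\sigma\ge\mu_0$ on $B$.*

(ii) *For all $x\ge0$ and $b\in B$,*
$$\mu^\top x+\rho\|b-Ax\|_1\ge\mu_0. \tag{1}$$

(iii) *$D_{\mu,\rho}\neq\emptyset$ and $\inf_{b\in B}\sigma_{D_{\mu,\rho}}(b)\ge\mu_0$.*

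*Proof.* Under (i), we have $\mu_0\le\sigma(b)\le\sigma(Ax)+\sigma(b-Ax)$, which gives (ii). The dual of the problem $\min_{x\ge0}\{\mu^\top x+\rho\|b-Ax\|_1\}$ is $\max\{b^\top\lambda:\lambda\in D_{\mu,\rho}\}$, so (ii) implies (iii). Under (iii), the function $\sigma_{D_{\mu,\rho}}$ satisfies (i). ∎

For a sublinear function, the bound $\sigma\le\rho\|\cdot\|_1$ is equivalent to being $\rho$-Lipschitz in the $\ell_1$-norm.

**Definition 2.1.** An inequality is *generated with radius $\rho$* if it satisfies the conditions of Lemma 2.2. The *loss* of a valid inequality at radius $\rho$ is
$$\Delta_\rho(\mu;\mu_0):=\inf\{\varepsilon\ge0:(\mu+\varepsilon\mathbf 1;\mu_0)\text{ is generated with radius }\rho\}.$$

The loss is nonincreasing in $\rho$, and $\Delta_{s\rho}(s\mu;s\mu_0)=s\Delta_\rho(\mu;\mu_0)$ for $s>0$. Normalization therefore does not affect the exponent of a polynomial rate.

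**Example 2.1.** As in [15, Example 4.3], let $A$ be the $2\times2$ identity matrix. Let $B$ consist of $[1;0]$, $[0;1]$, and the points $[1-s;-s^2]$ with $s=k^{-1/2}$, $k=1,2,\dots$. For the cut $x_1+x_2\ge1$ and large $\rho$, an error $\varepsilon\le 1$ is admissible exactly when $(1+\varepsilon)(1-s)+\rho s^2\ge1$ for all these $s$. The loss is thus positive at every radius and asymptotic to $1/(4\rho)$. ◇

## 3 Sufficient Radii for Approximating All Valid Inequalities

A valid inequality can be violated only by points of $B$ outside $\operatorname{cone}(A)$. We will bound this violation by a power of the distance to the cone. To do so, we enlarge the cone continuously and charge each violation to the growth of one monotone function.

In the next lemma, the coordinate $\tau$ represents the time at which a point enters the cone. The important feature is that $W$ does not depend on the affine function $\ell$.

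**Lemma 3.1.** *Let $q\ge3$ and $Z\subseteq[-1,2]\times\{y\in\mathbb R^{q-1}:\|y\|\le\frac12\}$. Write $Z_t:=\{(\tau,y)\in Z:\tau\le t\}$. There is a nondecreasing function $W:[0,2]\to[0,C_q]$, with $C_q$ depending only on $q$, that has the following property.*

*Suppose $t\in[0,2]$ and $\ell(\tau,y)=\alpha+\beta\tau+v^\top y$ is nonpositive on $Z_t$, where $|\beta|\le1$ and $\|v\|\le1$. If $(\tau',y')\in Z$ and $\eta:=\ell(\tau',y')\in(0,1]$, then $\tau'>t$ and*
$$\eta^{q/2}\le W(\tau')-W(t).$$

*Proof.* The inequality $\tau'>t$ holds because $\eta>0$. For $Z_t\ne\emptyset$, define
$$U_t(w):=\sup_{(\tau,y)\in Z_t}\big(\tau-\|w-y\|^6\big),\qquad V(t):=\int_{\|w\|\le2}\big(U_t(w)+3^6\big)\,dw,$$
where $w\in\mathbb R^{q-1}$. Both are nondecreasing in $t$. The function $V$ is nonnegative and bounded in terms of $q$.

We claim that there is $c_q>0$ such that
$$V(\tau')-V(t)\ge c_q\eta^{q/2}\qquad\text{if }Z_t\ne\emptyset\text{ and }\tau'-t\le\eta/4. \tag{2}$$
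Granting this, set $W(t):=4t$ when $Z_t=\emptyset$, and $W(t):=4t+1+V(t)/c_q$ otherwise. The term $4t$ covers the case $\tau'-t>\eta/4$, since $\eta^{q/2}\le\eta$. The unit jump covers the case $Z_t=\emptyset$. The remaining case is (2).

To prove (2), note that every $(\tau,y)\in Z_t$ satisfies
$$\eta\le\ell(\tau',y')-\ell(\tau,y)\le \eta/4+(t-\tau)+v^\top(y'-y).$$
Write $v=\|v\|a$ with $\|a\|=1$, and put $\gamma:=\max\{\|v\|,\eta/4\}\le1$. Since $\|y'-y\|\le1$, replacing $v$ by $\gamma a$ changes the last term by at most $\eta/4$. Hence $t-\tau\ge\eta/2+\gamma a^\top(y-y')$. As $t-\tau\ge0$, we obtain
$$t-\tau\ge\theta\big(\eta/2+\gamma a^\top(y-y')\big)\qquad\text{for all }(\tau,y)\in Z_t,\ \theta\in[0,1]. \tag{3}$$

Define $r\in(0,1)$ by $6r^5=\gamma$, and put $\kappa:=\sqrt\eta/(30r)$. From $\eta\le4\gamma\le25r^4$ we get $\kappa\le r/6$. Consider the cylinder of points
$$w=y'+\xi a+w',\qquad r/2\le\xi\le r,\quad w'\perp a,\quad\|w'\|\le\kappa.$$
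It lies in $\{\|w\|\le2\}$.

For such a point, choose $\theta=(\xi/r)^5\in[1/32,1]$, so that $\theta\gamma=6\xi^5$. Convexity of the sixth power gives
$$\|w-y\|^6\ge\big(\xi-a^\top(y-y')\big)^6\ge\xi^6-6\xi^5a^\top(y-y').$$
When this is added to (3), the terms involving $y$ cancel. Therefore
$$U_t(w)\le t-\xi^6-\eta/64.$$
On the other hand, $(\tau',y')\in Z_{\tau'}$, so
$$U_{\tau'}(w)\ge t-(\xi^2+\kappa^2)^3\ge t-\xi^6-7r^4\kappa^2\ge t-\xi^6-\eta/128.$$

Thus $U_{\tau'}-U_t\ge\eta/128$ on the cylinder, and this difference is nonnegative elsewhere. The volume of the cylinder is a positive constant, depending on $q$, times
$$r\big(\sqrt\eta/r\big)^{q-2}=r^{3-q}\eta^{(q-2)/2}\ge\eta^{(q-2)/2}.$$
This proves (2). ∎

We next treat square matrices. The disjunctive set is allowed to be empty here.

**Proposition 3.2.** *Let $3\le q\le m$, and suppose $B$ lies in finitely many affine subspaces of dimension at most $q$. For almost every invertible $A\in\mathbb R^{m\times m}$ there is a constant $C$ such that*
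$$\mu_0-\mu^\top A^{-1}b\le C\,\|b\|^{1-2/q}\operatorname{dist}(b,\operatorname{cone}(A))^{2/q} \tag{4}$$
*for all $b\in B$ and all normalized valid inequalities $(\mu;\mu_0)$.*

*Proof.* **A growing family of cones.** Fix an invertible matrix $G$. For $t\ge0$, put
$$G_t:=G(I+t\mathbf 1\mathbf 1^\top)^{-1},\qquad N(b):=\mathbf 1^\top G^{-1}b.$$
Then $G_t^{-1}b=G^{-1}b+tN(b)\mathbf 1$. When $N(b)>0$, define
$$u(b):=G^{-1}b/N(b),\qquad \tau(b):=\max_i(-u_i(b)),\qquad \zeta(b):=(u(b),1/N(b)).$$
The entries of $G_t^{-1}b$ sum to $(1+mt)N(b)$. It follows that a nonzero $b$ belongs to $\operatorname{cone}(G_t)$ exactly when $N(b)>0$ and $\tau(b)\le t$.

Let $B':=B\cap\operatorname{cone}(G_2)$. On $B'$ we have $\mathbf 1^\top u=1$, $u\ge-2\cdot\mathbf 1$ and $\tau\in[-1,2]$. Also $1/N(b)=\|Gu(b)\|/\|b\|$, and $B$ has positive distance from the origin. Hence $\zeta(B')$ is bounded.

**The monotone function.** Let $E_j$ be the given affine subspaces. Cover $B'$ by the finitely many pieces
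$$B_{ij}:=\{b\in B'\cap E_j:\tau(b)=-u_i(b)\},$$
ignoring empty ones. The set $\zeta(B_{ij})$ lies in the linear span of $G^{-1}E_j\times\{1\}$ and in the hyperplane $\mathbf 1^\top u=1$. Its affine hull $L_{ij}$ therefore has dimension at most $q$.

If $u_i$ is nonconstant on $L_{ij}$, choose an affine map $y:L_{ij}\to\mathbb R^{q-1}$ such that $(-u_i,y)$ is injective and $\|y\|\le\frac12$ on $\zeta(B_{ij})$. Let $W_{ij}$ be the function given by Lemma 3.1 for the image of $\zeta(B_{ij})$ in these coordinates. If $-u_i$ has a constant value $\tau_0$ on $L_{ij}$, let $W_{ij}$ be the indicator function of $\{t\ge\tau_0\}$. Set
$$W:=\sum_{i,j}W_{ij},\qquad K(t):=\sup_{t<t'\le2}\frac{W(t')-W(t)}{t'-t}.$$
Since $W$ is bounded and monotone, Lebesgue's differentiation theorem shows that $K(t)<\infty$ for almost every $t\in(0,1)$.

**The estimate for $A=G_t$.** Fix such a $t$ and a normalized inequality valid for $S(G_t,\mathbb R^m_+,B)$. The affine function $\ell(u,z):=\mu_0z-\mu^\top(u+t\mathbf 1)$ satisfies
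$$\ell(\zeta(b))=\frac{\mu_0-\mu^\top G_t^{-1}b}{N(b)}.$$
It is nonpositive whenever $b\in B'$ and $\tau(b)\le t$.

The coefficients of $\ell$ are bounded in terms of $m$. So there is $M\geq 1$, independent of $t$ and of the inequality, such that $\ell/M\le1$ on $\zeta(B')$ and $\ell/M$ has the form required by Lemma 3.1 in each chosen coordinate system. Consequently, whenever $b\in B'$ and $\ell(\zeta(b))>0$,
$$\big(\ell(\zeta(b))/M\big)^{q/2}\le W(\tau(b))-W(t)\le K(t)(\tau(b)-t). \tag{5}$$
On a piece where $u_i$ is constant, the first inequality follows from the unit jump of $W_{ij}$.

We also have $N(b)\le\sqrt m\,\|G^{-1}\|\|b\|$ and
$$N(b)(\tau(b)-t)=-\min_i(G_t^{-1}b)_i\le\|G_t^{-1}\|\operatorname{dist}(b,\operatorname{cone}(G_t)).$$
Raising (5) to the power $2/q$ and multiplying by $MN(b)$ gives (4) on $B'$.

For the remaining points, observe that $\operatorname{cone}(G_t)\subseteq\operatorname{cone}(G_1)$ and that $\operatorname{cone}(G_1)\setminus\{0\}$ lies in the interior of $\operatorname{cone}(G_2)$. On $B\setminus B'$, the distance in (4) is therefore at least a fixed positive multiple of $\|b\|$. The left side of (4) is at most a fixed multiple of $\|b\|$, because $\operatorname{dist}(0,B)>0$. Thus (4) holds on all of $B$ with
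$$C=C_0(1+K(t))^{2/q}, \tag{6}$$
where $C_0$ does not depend on $t$.

**Almost every matrix.** Let $\mathcal N_C$ be the set of invertible matrices for which the assertion fails with constant $C$. The triples $(A,\mu,\mu_0)$ with $A$ invertible and the inequality invalid form a projection of a $\sigma$-compact set. Validity is therefore a Borel condition. Violation of (4) by some $b\in B$ is an open condition. Hence $\mathcal N_C$ is a projection of a Borel set, and so is analytic.

It follows that $\mathcal N:=\bigcap_{C\in\mathbb N}\mathcal N_C$ and $\{(G,t):0<t<1,\ G_t\in\mathcal N\}$ are analytic, and hence Lebesgue measurable. We have shown that the latter set has a null section for every $G$. By Fubini's theorem, $\{G:G_t\in\mathcal N\}$ is null for some $t$. Since $G\mapsto G_t$ is a linear isomorphism, $\mathcal N$ is null. ∎

We can now answer question (i).

**Theorem 3.3.** *Let $3\le q\le m\le n$. Let $B\subset\mathbb R^m\setminus\{0\}$ be a closed subset of $\mathbb R^m$ contained in finitely many affine subspaces of dimension at most $q$. For almost every $A\in\mathbb R^{m\times n}$ with $S\ne\emptyset$, there is a constant $C$ with the following property.*

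*For every normalized valid inequality $(\mu;\mu_0)$ and every $\varepsilon\in(0,1]$, the inequality $(\mu+\varepsilon\mathbf 1;\mu_0)$ is generated with radius $C\varepsilon^{-(q-2)/2}$. In particular,*
$$\Delta_\rho(\mu;\mu_0)\le(C/\rho)^{2/(q-2)}\qquad\text{for all }\rho\ge C.$$

*Proof.* For almost every $A$, each $m\times m$ column submatrix $A_J$ is invertible and satisfies Proposition 3.2. Fix such an $A$ with $S\ne\emptyset$. If $(\mu;\mu_0)$ is valid for $A$, then $(\mu_J;\mu_0)$ is valid for $A_J$.

Let $x\ge0$ be supported on $J$, let $b\in B$, and put $r:=\|b-Ax\|_1$. Then
$$\mu_0-\mu^\top x=(\mu_0-\mu_J^\top A_J^{-1}b)+\mu_J^\top A_J^{-1}(b-Ax).$$
Moreover, $\operatorname{dist}(b,\operatorname{cone}(A_J))\le r$ and $\|b\|\le\|A_J\|\mathbf 1^\top x+r$. By (4) and the subadditivity of $s\mapsto s^{1-2/q}$,
$$\mu_0-\mu^\top x\le C_1(\mathbf 1^\top x)^{1-2/q}r^{2/q}+C_1r.$$
Here $C_1$ depends only on $m$, the constants in (4), and the norms of the matrices $A_J$ and $A_J^{-1}$.

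The weighted arithmetic-geometric mean inequality gives
$$C_1(\mathbf 1^\top x)^{1-2/q}r^{2/q}
=(\varepsilon\mathbf 1^\top x)^{1-2/q}\big(C_1^{q/2}\varepsilon^{-(q-2)/2}r\big)^{2/q}
\le\varepsilon\mathbf 1^\top x+C_1^{q/2}\varepsilon^{-(q-2)/2}r.$$
With $C:=C_1+C_1^{q/2}$, we obtain
$$(\mu+\varepsilon\mathbf 1)^\top x+C\varepsilon^{-(q-2)/2}\|b-Ax\|_1\ge\mu_0$$
for every $x\ge0$ with at most $m$ nonzero entries. Lemma 2.1, applied to the valid inequality $(\mu+\varepsilon\mathbf 1;\mu_0)$, extends this to all $x\ge0$. Lemma 2.2 completes the proof. ∎

A bounded mixed-integer set lies in finitely many subspaces parallel to its continuous coordinates. Its integer coordinates therefore do not enter the exponent. For cuts with positive coefficients, boundedness is unnecessary.

**Corollary 3.4.** *Let $3\le q\le m\le n$ and $B\subseteq f+(\mathbb Z^{m-q}\times\mathbb R^q)$ for some $f\in\mathbb R^m$. For almost every $A$ with $S\ne\emptyset$, every cut $(c;1)$ with $c>0$ satisfies $\Delta_\rho(c;1)=O(\rho^{-2/(q-2)})$. The constant may depend on $c$.*

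*Proof.* Discard the exceptional matrices of Theorem 3.3 for each nonempty set $B_R:=\{b\in B:\|b\|_1\le R\}$, $R\in\mathbb N$. Given $c>0$, choose $R$ so that $B_R$ meets $\operatorname{cone}(A)$ and $\|Ax\|_1\le R-1$ whenever $x\ge0$ and $c^\top x\le1$. Then (1) holds for $(c;1)$ at every $b\in B\setminus B_R$ once $\rho\ge1$. On $B_R$, apply Theorem 3.3 to a normalized multiple of the cut. ∎

For bounded $B$, the error can be placed in the right-hand side instead.

**Corollary 3.5.** *Under the hypotheses of Theorem 3.3, suppose also that $B$ is bounded. For almost every $A$ with $S\ne\emptyset$, there is $C'$ such that*
$$\inf_{b\in B}\sigma_{D_{\mu,\rho}}(b)\ge\vartheta(\mu)-\varepsilon$$
*whenever $\|\mu\|_\infty\le1$, $\vartheta(\mu)$ is finite, $0<\varepsilon\le1$, and $\rho\ge C'\varepsilon^{-(q-2)/2}$.*

*Proof.* Take $A$ as in the proof of Theorem 3.3. There is $R\ge1$ such that $\mathbf 1^\top x\le R(1+\|b-Ax\|_1)$ for all $b\in B$ and all $x\ge0$ with at most $m$ nonzero entries. By Lemma 2.1, $|\vartheta(\mu)|\le R$.

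Apply Theorem 3.3 to $(\mu/R;\vartheta(\mu)/R)$ with error $\varepsilon/R^2$, and call the resulting radius $\rho'$. For the above $x$ and $b$, this gives
$$\mu^\top x+(R\rho'+1)\|b-Ax\|_1\ge\vartheta(\mu)-\varepsilon.$$
Lemmas 2.1 and 2.2 yield the claim. ∎

For a random matrix, the radius can be selected without knowing $B$.

**Corollary 3.6.** *Let $n\ge m\ge3$, let $A\in\mathbb R^{m\times n}$ be random with a Lebesgue density, and let $\gamma>0$. There is $C$, depending only on $\gamma$ and the distribution of $A$, with the following property. For each closed $B$ with $\operatorname{dist}(0,B)\ge1$, with probability at least $1-\gamma$, either $S=\emptyset$ or the conclusion of Theorem 3.3 holds with $q=m$ and this $C$.*

*Proof.* Each square submatrix $A_J$ has a density. With probability at least $1-\gamma/2$, all of them lie in a suitable compact set $\mathcal K$ of invertible matrices. By absolute continuity and the proof of Theorem 3.3, it suffices to show that $\operatorname{vol}(\mathcal N_C\cap\mathcal K)\to0$ as $C\to\infty$, uniformly in $B$.

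The set $\mathcal K':=\{G:G_t\in\mathcal K\text{ for some }t\in[0,1]\}$ is a compact set of invertible matrices. Run the proof of Proposition 3.2 for $G\in\mathcal K'$ with the single subspace $\mathbb R^m$. On the $i$th piece, apply Lemma 3.1 with $y$ equal to a fixed small multiple of the vector formed by $1/N$ and $m-2$ of the entries $u_j$, $j\ne i$.

With these coordinates, $C_0$ in (6) depends only on $m$ and $\mathcal K$, and $0\le W\le mC_m$. The Hardy–Littlewood maximal inequality for the Stieltjes measure of $W$ shows that $\{t\in(0,1):K(t)>k\}$ has measure at most $C_2/k$, where $C_2$ depends only on $m$.

Take $C=C_0(1+k)^{2/m}$. The inverse of $G\mapsto G_t$ multiplies volume by $(1+mt)^m\ge1$. By Fubini's theorem,
$$\operatorname{vol}(\mathcal N_C\cap\mathcal K)\le\int_0^1\operatorname{vol}\{G:G_t\in\mathcal N_C\cap\mathcal K\}\,dt\le\frac{C_2\operatorname{vol}(\mathcal K')}{k}.$$
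Let $k\to\infty$. ∎

## 4 Necessary Radii for Approximating a Single Cut

In this section we show that the rate of Theorem 3.3 is optimal. Fix $3\le q\le m$ and put $d:=q-1$. Let $\mathbb U$ be the open unit ball of $\mathbb R^d$. For $y\in\mathbb R^d$, write
$$\widehat y:=[y;1;0;\dots;0]\in\mathbb R^m.$$

We will add isolated points at height $h$ above a paraboloid. For most hyperplanes, we need an added point very close to one side, with no nearby added point on the other side. The first makes a cut hard to generate, and the second keeps that cut valid.

For a unit vector $\nu\in\mathbb R^m$ whose first $d$ entries are not all zero, define
$$\phi_\nu(y):=\frac{\nu^\top\widehat y}{\|(\nu_1,\dots,\nu_d)\|},\qquad H_\nu:=\{y:\phi_\nu(y)=0\}.$$
Thus $\phi_\nu$ is the signed distance to $H_\nu$. We equip the unit sphere with its uniform probability measure and ignore the null set where $\phi_\nu$ is undefined.

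Given a finite set $P\subset\mathbb U$ and numbers $h,\delta>0$, call $y\in H_\nu$ *marked* if both of the following hold.

(M1) Some $p\in P$ satisfies $\|p-y\|\le\sqrt h/4$ and $-\delta\le\phi_\nu(p)<0$.

(M2) No $p\in P$ satisfies $\|p-y\|\le2\sqrt h$ and $0\le\phi_\nu(p)\le h$.

**Lemma 4.1.** *Let $r,\gamma\in(0,1)$. There is $L\ge1$ such that, for every sufficiently small $h>0$, some finite $P\subset\mathbb U$ has the following property with $\delta=Lh^{q/2}$. For all $\nu$ outside a set of measure at most $\gamma$, every $y\in H_\nu$ with $\|y\|\le1-r$ is within distance $r$ of a marked point.*

*Proof.* Let $P$ be a Poisson point process in $\mathbb U$ with intensity $h^{-q/2}$, and fix $\nu$. The positive constants $c_1,c_2,c_3$ below depend only on $d$.

The set $\{y\in H_\nu:\|y\|\le1-r\}$ contains an $r/2$-net with at most $(4/r)^d$ points. Within distance $r/2$ of each net point, choose at least $(r/(8\sqrt h))^{d-1}$ candidates in $H_\nu$ whose pairwise distances exceed $4\sqrt h$. A maximal separated set has at least this many points.

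For small $h$, the closed balls of radius $2\sqrt h$ about the candidates of one net point are disjoint and lie in $\mathbb U$. These candidates are therefore marked independently.

The region in (M2) has volume at most $c_1h^{(d-1)/2}h=c_1h^{q/2}$. It is empty with probability at least $e^{-c_1}$.

For small $h$ we have $\delta\le\sqrt h/8$, so the region in (M1) has volume at least $c_2h^{(d-1)/2}\delta$. Since $d\ge2$, for small $h$ it is occupied with probability at least
$$1-\exp\big(-c_2Lh^{(d-1)/2}\big)\ge\tfrac12c_2Lh^{(d-1)/2}.$$

The two regions are disjoint. Hence the probability that no candidate of a given net point is marked is at most $\exp(-c_3Lr^{d-1})$. Choose $L$ so that
$$(4/r)^d\exp(-c_3Lr^{d-1})\le\gamma.$$
The smallness conditions on $h$ depend only on $d$, $r$ and $L$. For such $h$, each $\nu$ fails the required property with probability at most $\gamma$.

For each cardinality of $P$, that property is a semialgebraic condition on $\nu$ and the points of $P$, so it is jointly measurable. By Fubini's theorem, the expected measure of the set of failing $\nu$ is at most $\gamma$. Some realization of $P$ therefore has the stated property. ∎

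**Theorem 4.2.** *Let $3\le q\le m$, and let $\omega$ be a positive function with $\omega(\rho)=o(\rho^{-2/(q-2)})$ as $\rho\to\infty$. There is a compact set $B\subset\mathbb R^q\times\{0\}^{m-q}$, with $0\notin B$, that has the following property.*

*For every $n\ge m$ and almost every $A\in\mathbb R^{m\times n}$ satisfying*
$$\emptyset\ne B\cap\operatorname{cone}(A)\ne B, \tag{7}$$
*there is a cut $(c;1)$ with*
$$\limsup_{\rho\to\infty}\frac{\Delta_\rho(c;1)}{\omega(\rho)}=\infty.$$
*The matrices satisfying (7) include a nonempty open set.*

*Proof.* **The set $B$.** Put $h_0:=1$. For $k\ge1$, let $L_k$ be given by Lemma 4.1 for $r_k:=\sqrt{h_{k-1}}/8$ and $\gamma=2^{-k}$. For a number $h_k>0$ to be chosen, put
$$\delta_k:=L_kh_k^{q/2},\qquad \rho_k:=\frac{h_k}{4\sqrt d\,\delta_k}.$$
Then $h_k=(4\sqrt d\,L_k\rho_k)^{-2/(q-2)}$, and $\rho_k\to\infty$ as $h_k\to0$. We can therefore choose $h_k$ small enough that the lemma supplies a set $P_k$ and
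$$h_k\le h_{k-1}/4,\qquad \delta_k\le h_k/8,\qquad \rho_k\ge k,\qquad h_k\ge k\,\omega(\rho_k). \tag{8}$$

With $g(y):=2-\|y\|^2$, define
$$B:=\Big\{\frac{\widehat y}{g(y)}:\|y\|\le1\Big\}\ \cup\ \bigcup_{k\ge1}\Big\{\frac{\widehat p}{g(p)+h_k}:p\in P_k\Big\}.$$
All denominators lie in $[1,3]$. Each $P_k$ is finite and $h_k\to0$, so $B$ is compact and omits the origin. Condition (7) holds whenever $\operatorname{cone}(A)$ is a sufficiently narrow cone with $\widehat 0$ in its interior. This gives the open set in the statement.

**The exceptional matrices.** Call $\nu$ *regular* if $H_\nu$ misses every $P_k$ and $\nu$ has the property in Lemma 4.1 at all sufficiently large levels $k$. By the Borel–Cantelli lemma and the countability of $\bigcup_kP_k$, almost every $\nu$ is regular.

The normal line to $m-1$ independent standard Gaussian vectors is uniformly distributed. Thus almost every $A$ has rank $m$, and both unit normals to any $m-1$ of its columns are regular. In particular, all unit facet normals of $\operatorname{cone}(A)$ are regular.

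We also discard the rank-$m$ matrices whose cone meets $\{\widehat y:\|y\|\le1\}$ while its interior does not. These form a semialgebraic set with empty interior, and hence a null set. Indeed, suppose $\widehat y=Ax$ with $x\ge0$. For every $t>0$,
$$\widehat y=A(I+t\mathbf 1\mathbf 1^\top)^{-1}x',\qquad x':=x+t(\mathbf 1^\top x)\mathbf 1>0.$$
So an arbitrarily small perturbation of $A$ places $\widehat y$ in the interior of the cone.

Fix a remaining matrix that satisfies (7), and let
$$Q:=\{y\in\mathbb R^d:\widehat y\in\operatorname{cone}(A)\}.$$
The interior of this polyhedron meets $\mathbb U$, and $\mathbb U\not\subseteq Q$. Hence some $\bar y\in\mathbb U$ lies in the relative interior of a facet of $Q$. That facet is defined by $\phi\ge0$, where $\phi=\phi_\nu$ for a regular $\nu$. Write $H:=H_\nu$.

**The cut.** Choose $k_0$ so large that the property in Lemma 4.1 holds for all $k\ge k_0$, and that the closed ball of radius $R:=\sqrt{h_{k_0-1}}$ about $\bar y$ lies in $\mathbb U$ and meets $H$ only within $Q$.

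Starting from $y_{k_0-1}:=\bar y$, choose points $y_k\in H$, marked at level $k$, with $\|y_k-y_{k-1}\|\le r_k$. Since $r_{k+1}\le r_k/2$, all these points stay within $R/4$ of $\bar y$. In particular $\|y_{k-1}\|\le1-r_k$, so the next choice is always possible. The points converge to some $y^*\in H\cap Q\cap\mathbb U$, and
$$\|y^*-y_k\|\le2r_{k+1}=\sqrt{h_k}/4. \tag{9}$$

We claim that there is $\Lambda\ge1$ such that
$$\|p-y^*\|^2+\Lambda\phi(p)\ge h_k\qquad\text{for all }k\ge1\text{ and }p\in P_k\text{ with }\phi(p)\ge0. \tag{10}$$
For $k\ge k_0$, condition (M2) gives either $\phi(p)>h_k$ or $\|p-y_k\|>2\sqrt{h_k}$. Together with (9), this proves (10) for any $\Lambda\ge1$. The earlier levels contain finitely many points, none of them on $H$, so a large $\Lambda$ covers them as well.

The function $g(y)+\|y-y^*\|^2+\Lambda\phi(y)$ is affine in $y$. Choose $\lambda\in\mathbb R^m$ so that it equals $\lambda^\top\widehat y$, and put $c:=A^\top\lambda$. Since $\phi\ge0$ on $Q$, the definition of $B$ and (10) give $\lambda^\top b\ge1$ on $B\cap\operatorname{cone}(A)$. Thus $(c;1)$ is a cut.

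**Its loss.** For $k\ge k_0$, let $p_k\in P_k$ be given by (M1) at $y_k$, and let $z_k$ be its orthogonal projection onto $H$. Then
$$\|p_k-z_k\|\le\delta_k,\qquad \|z_k-y^*\|\le\sqrt{h_k}/2,\qquad \|z_k-\bar y\|\le R.$$
In particular, $z_k\in Q\cap\mathbb U$.

Put $\theta_k:=g(p_k)+h_k$ and $b_k:=\widehat p_k/\theta_k\in B$. The points $\widehat z_k/\theta_k$ form a bounded subset of $\operatorname{cone}(A)$. Using basic solutions, we can write $\widehat z_k/\theta_k=Ax^k$ with $x^k\ge0$ and $\mathbf 1^\top x^k\le\kappa$, where $\kappa$ is independent of $k$. Now
$$\theta_k(1-c^\top x^k)=h_k+g(p_k)-g(z_k)-\|z_k-y^*\|^2\ge h_k-2\delta_k-h_k/4\ge h_k/2,$$
while
$$\theta_k\rho_k\|b_k-Ax^k\|_1\le\rho_k\sqrt d\,\delta_k=h_k/4.$$
Since $\theta_k\le3$, it follows that
$$c^\top x^k+\rho_k\|b_k-Ax^k\|_1\le1-h_k/12. \tag{11}$$

If $(c+\varepsilon\mathbf 1;1)$ is generated with radius $\rho_k$, then (1) and (11) force $\varepsilon\kappa\ge h_k/12$. By (8),
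$$\Delta_{\rho_k}(c;1)\ge\frac{k\,\omega(\rho_k)}{12\kappa}.$$
As $\rho_k\to\infty$, this proves the theorem. ∎

**Remark 4.3.** Neither part of (7) can be dropped. The first says that $S\ne\emptyset$. If the second fails, every cut has zero loss at some finite radius, by [9, Theorem 1.1] or [14, Proposition 5]. Also, the cut constructed above holds with equality whenever $Ax=\widehat{y^*}/g(y^*)$, so $\vartheta(c)=1$. Inequality (11) therefore shows that the rate in Corollary 3.5 is optimal too.

We finish by showing that Theorem 3.3 needs both the exceptional set of matrices and the assumption $n\ge m$.

**Proposition 4.4.** *Let $m\ge2$, and let $\omega$ be any positive function with $\omega(\rho)\to0$ as $\rho\to\infty$.*

(i) *For every nonzero $A$ with $\operatorname{cone}(A)\ne\mathbb R^m$, there is a compact $B$ omitting the origin such that $S\neq\emptyset$ and some cut satisfies $\limsup_{\rho\to\infty}\Delta_\rho(c;1)/\omega(\rho)=\infty$.*

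(ii) *If $n<m$, a single compact $B$ has this property for almost every $A\in\mathbb R^{m\times n}$.*

*Proof.* Put $h_k:=2^{-k}$. Choose $\rho_k\ge k$ with $k\,\omega(\rho_k)\le h_k$, and put $\delta_k:=h_k/(2\sqrt m\,\rho_k)$. Let $\Sigma$ be the unit sphere of $\mathbb R^m$. For finite sets $P_k\subset\Sigma$, the set
$$B:=\Sigma\cup\bigcup_{k\ge1}(1+h_k)^{-1}P_k$$
is compact and omits the origin.

For (i), choose a nonzero column $A_j$ on the boundary of $\operatorname{cone}(A)$. Let $P_k$ consist of one point of $\Sigma\setminus\operatorname{cone}(A)$ within distance $\delta_k$ of $A_j/\|A_j\|$.

For (ii), let $P_k$ be a $\delta_k$-net of $\Sigma$, and take $j=1$. Since $n<m$, almost every $A$ has $A_1\ne0$ and has a column space that misses the countable set $\bigcup_kP_k$.

In both cases $\emptyset\neq B\cap\operatorname{cone}(A)\subseteq\Sigma$. By the triangle inequality, the coefficients $c_i:=\|A_i\|$ define a cut.

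Take $p\in P_k$ within distance $\delta_k$ of $A_j/\|A_j\|$, and put $b:=p/(1+h_k)$. Let $x$ have the single nonzero entry $x_j=1/((1+h_k)\|A_j\|)$. If $(c+\varepsilon\mathbf 1;1)$ is generated with radius $\rho_k$, then (1) gives
$$1+\varepsilon/\|A_j\|+\rho_k\sqrt m\,\delta_k\ge1+h_k.$$
Hence $\Delta_{\rho_k}(c;1)\ge\|A_j\|h_k/2\ge\|A_j\|\,k\,\omega(\rho_k)/2$. ∎

Theorems 3.3 and 4.2 answer question (ii) for the classes considered here: the worst-case exponent is determined by $q$ alone. They leave open the best exponent for an unbounded subset of a lattice in $\mathbb R^m$ when cuts with zero or negative coefficients are included. Theorem 3.3 gives $2/(m-2)$ in that case, and we do not know whether the lattice structure improves it.
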